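# Half a Moment Suffices: The Exact Threshold for Separating Common and Salient Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Analysis splits a representation into a factor shared by two populations and a factor present in only one. Soumm et al. (2026) proved that reconstruction, pinning and independence identify an additive split. They assume complementary latent subspaces, and their proof also uses a moment-generating function. We show that the same three constraints identify the factors with no geometric assumption as soon as the representation has a finite moment of order $1/2$. This exponent is optimal. More generally, concave moment conditions $w_S,w_C$ on the two factors guarantee identifiability if and only if $\liminf_{R\to\infty}w_S(R)w_C(R)/R>0$. Below this threshold, we construct an invertible model and an encoder that satisfies all three constraints exactly, yet is wrong on almost every target sample.

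## 1 Introduction

Many learning problems compare a population of interest with a reference population. **Contrastive Analysis (CA)** does so from unpaired samples of a *background* distribution ($Y=0$) and a *target* distribution ($Y=1$). It looks for a *common* factor, such as the anatomy of a patient, and a *salient* factor confined to the target, such as a lesion.

Soumm et al. [1] model a representation as a sum $Z=Z_S+Z_C$ of independent salient and common factors. They require the learned codes to add up to $Z$ and to be independent, with the salient code vanishing exactly on the background. Their main theorem says that such codes equal the true factors. It places the factors in complementary subspaces, and its proof continues a characteristic function analytically, using exponential moments.

In this work, **we determine exactly which concave moment conditions make the additive decomposition identifiable**. The difficulty is that a convolution factor cannot always be cancelled, so the background and target laws need not determine the law of $Z_S$. The learned codes, however, are *functions of their sum*, and we measure how far this property restores cancellation.

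We make three contributions:

- **Identifiability without subspaces or analyticity.** It suffices that the smaller of the two factors be integrable along each vector of some basis (Thm. 1). This covers the theorem of [1], every model with $\mathbb E|Z|^{1/2}<\infty$, and every model with an integrable background.
- **A matching impossibility result.** We characterize the pairs of concave moment conditions that imply identifiability (Thm. 2). For moments of orders $p,q\in(0,1]$, the condition is $p+q\ge1$.
- **Stability.** For bounded factors, approximate constraints give a polynomial error bound, with no lower bound on any characteristic function (Prop. 1).

## 2 Related Works

**Contrastive analysis.** The background/target latent model underlies contrastive VAEs [2] and Diff-CA [1]. Lopez et al. [3] identify the two latent blocks under piecewise affine mixing. Shrestha and Fu [4] identify content and style under differentiable mixing and a domain variability condition. Both results hold up to a transformation of each block.

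The closest result is [1, Thm. 1]. Its proof needs the subspaces only to make $Z_S$ a function of $Z$, so it extends to invertible models with exponential tails. We borrow from it the identification of the common marginal and the idea of differentiating a joint characteristic function.

**Deconvolution.** Khintchine's example shows that $\mu*\nu=\mu'*\nu$ does not imply $\mu=\mu'$ [5, §XV.2a]. The usual remedies restrict the zeros of characteristic functions or assume light tails [6, 7]. We allow characteristic functions to vanish on open sets.

**Additive randomized encodings.** Halevi et al. [8] asked which functions of several inputs can be revealed by a sum of local encodings that discloses nothing else. Bitansky et al. [9] showed that all finite functions can, up to a small statistical error. One step of our counterexample is such an encoding. We build it explicitly, because we must then turn an approximate equality of laws into an exact one.

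**Analytic tools.** We use Rothaus's bent functions [10] and a weighted form of the classical spectral synthesis argument for the diagonal (cf. [11]). The overall plan is inspired by work on the Euler equations: a product-of-increments estimate gives rigidity [12], and Baire's theorem gives non-uniqueness [13].

## 3 Theoretical Analysis of the Additive Decomposition

### 3.1 Additive Models and Identifiability

A *model* is a pair of independent random vectors $Z_S,Z_C\in\mathbb R^d$ with $\mathbb P(Z_S=0)>0$. We observe $Z=Z_S+Z_C$ and $Y=\mathbf 1\{Z_S\ne0\}$. The model is *invertible* if $Z_S$ is almost surely a Borel function of $Z$. We do not assume invertibility.

Following [1], we call a pair $(\hat Z_S,\hat Z_C)$ of Borel functions of $Z$ *admissible* if it satisfies:

1. **Additive reconstruction:** $\hat Z_S+\hat Z_C=Z$ a.s.
2. **Pinning:** $\hat Z_S=0\iff Y=0$ a.s.
3. **Independence:** $\hat Z_S$ and $\hat Z_C$ are independent.

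The model is *identifiable* if every admissible pair equals $(Z_S,Z_C)$ almost surely.

> **Theorem 1 (Identifiability).** Suppose that every vector $e$ of some basis of $\mathbb R^d$ satisfies
> $$\mathbb E\min\big(|\langle e,Z_S\rangle|,\,|\langle e,Z_C\rangle|\big)<\infty. \tag{1}$$
> Then the model is identifiable. In particular, it is identifiable in each of the following cases:
>
> (a) the factors lie in complementary subspaces, whatever their tails;
>
> (b) $\mathbb E|Z|^{1/2}<\infty$;
>
> (c) $\mathbb E[\,|Z|\mid Y=0]<\infty$, whatever the salient factor.

The proof is in App. A.1. Case (a) is the theorem of [1], without the moment assumption of its proof. Cases (b) and (c) involve only the observed distribution, and they allow each factor to span all of $\mathbb R^d$.

### 3.2 The Exact Moment Threshold

A *gauge* is a continuous, strictly increasing, concave function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$. Gauges are subadditive and satisfy $w(Kr)\le Kw(r)$ for $K\ge1$. Bounded gauges are allowed and impose no moment condition.

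> **Theorem 2 (Exact threshold).** Let $d\ge1$ and let $w_S,w_C$ be gauges. All models in $\mathbb R^d$ with $\mathbb E\,w_S(|Z_S|)<\infty$ and $\mathbb E\,w_C(|Z_C|)<\infty$ are identifiable if and only if
> $$\liminf_{R\to\infty}\frac{w_S(R)\,w_C(R)}{R}>0. \tag{2}$$
> If (2) fails, there is an invertible model with these moments, and with any prescribed $\mathbb P(Y=1)\in(0,1)$, that has an admissible pair satisfying
> $$\mathbb P(\hat Z_S\ne Z_S\mid Y=1)=1.$$

The proof is in App. A.2. The choice $w_S(r)=w_C(r)=\sum_{j\ge3}2^{-j}r^{1/2-1/j}$ gives a single non-identifiable model with $\mathbb E|Z|^p<\infty$ for all $p<1/2$. So the exponent in (b) is optimal. Taking $w_S$ bounded shows that the exponent in (c) is optimal too.

### 3.3 Approximate Constraints

For codes that sum to $Z$, define their *defect*
$$\varepsilon=d_{\rm TV}\big(\mathrm{Law}(\hat Z_S,\hat Z_C),\ \mathrm{Law}(\hat Z_S)\otimes\mathrm{Law}(Z\mid Y=0)\big).$$
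It depends only on observable laws, and it vanishes for admissible pairs.

> **Proposition 1 (Stability).** Suppose that $Z_S,Z_C,\hat Z_S,\hat Z_C$ lie in the unit ball and that $\hat Z_S+\hat Z_C=Z$. Let $e$ be a unit vector, and suppose $\langle e,\hat Z_C\rangle=\int \mathrm e^{\mathrm i\langle t,Z\rangle}\rho(dt)$ for a complex measure $\rho$ of total variation at most $L$. Then
> $$\mathbb E\langle e,\hat Z_C-Z_C\rangle^2\le\varepsilon+12L\sqrt\varepsilon .$$

The proof is in App. A.3.

## 4 Methodology of the Counterexample

Assume that (2) fails. We need laws $\mu\ne\mu'$ and $\nu$ with $\mu*\nu=\mu'*\nu$, such that the sum determines the summands under both $\mu\otimes\nu$ and $\mu'\otimes\nu$. We obtain them in two stages.

**Stage 1: making one sum almost decodable.** Consider groups $\mathbb Z^k\times F$ with $F$ finite abelian. Write $|x|$ for the Euclidean norm of the $\mathbb Z^k$-component of $x$. Let $\mathcal R$ be the space of complex functions that decay faster than every power of $|x|$. We write $\|f\|$ for the $\ell^1$ norm, and set
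$$\|f\|_S=\sum_x|f(x)|\big(1+w_S(|x|)\big),\qquad \|f\|_C=\sum_x|f(x)|\big(1+w_C(|x|)\big).$$
These norms are submultiplicative under convolution. A *triple* consists of probability mass functions $\mu,\mu',\nu\in\mathcal R$ such that $\nu$ is symmetric and $\mu*\nu=\mu'*\nu$.

> **Proposition 2 (Extension).** Assume that (2) fails. Let $(\mu,\mu',\nu)$ be a triple on $G=\mathbb Z^k$, and let $\varepsilon>0$. There are a finite abelian group $F$ and a triple $(\tilde\mu,\tilde\mu',\tilde\nu)$ on $G\times F$ such that:
>
> (i) its $G$-marginals are within $\varepsilon$ of $\mu,\mu',\nu$ in the norms $\|\cdot\|_S,\|\cdot\|_S,\|\cdot\|_C$ respectively;
>
> (ii) for $(\tilde A',\tilde B)\sim\tilde\mu'\otimes\tilde\nu$, some function of $\tilde A'+\tilde B$ equals the $G$-component of $\tilde B$ with probability at least $1-\varepsilon$.

The proof is in App. B. The new coordinates encode the common summand while nearly preserving the convolution identity. Small masses placed at a distance of order $R$ then restore the identity exactly, at a cost of order $(w_S(R)w_C(R)/R)^{1/2}$.

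**Stage 2: passing to the limit.** We embed the new coordinates in $\mathbb R$ at a very fine scale. Almost decodable triples are then dense in a suitable complete metric space, and Baire's theorem makes both sums exactly decodable (App. A.2).

## 5 Conclusion and Future Work

Reconstruction, pinning and independence identify additive factors whenever the representation has half a moment, and no smaller power suffices. Condition (2) settles the question for all pairs of concave moment conditions.

The decoders in our counterexample are only known to be measurable. We do not know whether a Lipschitz constraint on the encoder lowers the threshold. We also do not claim that the exponent in Prop. 1 is optimal.

## Appendix A: Theory

Fourier transforms of measures and functions use the kernel $\mathrm e^{\mathrm i\langle t,x\rangle}$.

### A.1 Proof of Theorem 1

Let $(\hat Z_S,\hat Z_C)$ be admissible, and let $\mu,\mu',\nu$ be the laws of $Z_S,\hat Z_S,Z_C$. Fix $e$ satisfying (1). Write $a,b,a',b',z$ for the inner products of $e$ with $Z_S,Z_C,\hat Z_S,\hat Z_C,Z$. It suffices to prove that $b=b'$ a.s.

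**Step 1: The common marginal.** Both $Z_C$ and $\hat Z_C$ are independent of $Y$, and both equal $Z$ on $\{Y=0\}$. Hence $\hat Z_C\sim\nu$, as observed in [1]. With $\sigma=\mu-\mu'$, it follows that
$$\hat\sigma\,\hat\nu=0\quad\text{on }\mathbb R^d. \tag{3}$$
In particular, there is $\delta>0$ such that $\hat\sigma(se)=0$ for $|s|\le\delta$.

**Step 2: A change of measure.** Choose an even, strictly positive Schwartz probability density $\psi(x)=\int\varrho(s)\mathrm e^{\mathrm isx}ds$, with $\varrho$ supported in $[-\delta,\delta]$. To obtain one, square a real even Schwartz function with small spectrum, convolve with a Gaussian, and normalize. By Step 1,
$$\mathbb E\,\psi(a+x)=\mathbb E\,\psi(a'+x)\qquad(x\in\mathbb R). \tag{4}$$

Let $W\sim\psi$ be independent of everything else. By (4), $a+W$ and $a'+W$ have the same law. Thus $\mathbb Eh(a')\le\mathbb Eh(a)+2\mathbb E|W|$ for every bounded $1$-Lipschitz $h$. Take $h(x)=\min(|x|,|y|)$ and integrate $y$ against the law of $b$. This gives
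$$\mathbb E\min(|a'|,|b'|)\le\mathbb E\min(|a|,|b|)+2\mathbb E|W|<\infty. \tag{5}$$

Let $\mathbb Q$ be the probability measure whose $\mathbb P$-density is proportional to $\psi(z)$. It is equivalent to $\mathbb P$. By (4) and independence, $b$ and $b'$ have the same law under $\mathbb Q$. They are $\mathbb Q$-integrable, because $|b|\le|z|+\min(|a|,|b|)$.

**Step 3: A product of increments.** If $\hat\sigma(t)\hat\nu(t+\xi e)\neq0$, then (3) gives $\hat\nu(t)=\hat\sigma(t+\xi e)=0$. Therefore, for all $t$ and $\xi$,
$$
\begin{aligned}
|\hat\sigma(t)\hat\nu(t+\xi e)|
&\le|\hat\sigma(t+\xi e)-\hat\sigma(t)|\;|\hat\nu(t+\xi e)-\hat\nu(t)|\\
&\le\mathbb E\big[\min(2,|\xi a|)\min(2,|\xi b|)\big]+\mathbb E\big[\min(2,|\xi a'|)\min(2,|\xi b'|)\big].
\end{aligned}
$$
After division by $|\xi|$, the two integrands tend to $0$ as $\xi\to0$. They are bounded by $2\min(|a|,|b|)$ and $2\min(|a'|,|b'|)$. By (1), (5) and dominated convergence,
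$$\sup_t|\hat\sigma(t)\hat\nu(t+\xi e)|=o(|\xi|). \tag{6}$$

**Step 4: No leakage.** Independence of each pair and (6) give
$$\mathbb E\big[\psi(z)\mathrm e^{\mathrm i\langle t,Z\rangle}(\mathrm e^{\mathrm i\xi b}-\mathrm e^{\mathrm i\xi b'})\big]=\int\varrho(s)\,\hat\sigma(t+se)\,\hat\nu(t+se+\xi e)\,ds=o(|\xi|).$$
By Step 2 we may differentiate at $\xi=0$, so $\mathbb E_{\mathbb Q}[(b-b')\mathrm e^{\mathrm i\langle t,Z\rangle}]=0$ for all $t$. Since $b'$ is a function of $Z$, Fourier uniqueness yields $\mathbb E_{\mathbb Q}[b\mid Z]=b'$.

Now let $h(x)=\sqrt{1+x^2}$. The variable $h(b)-h(b')-h'(b')(b-b')$ has $\mathbb Q$-mean zero. By strict convexity, it is nonnegative and vanishes only where $b=b'$. Hence $b=b'$ a.s.

**Step 5: The three cases.** In (a), the orthogonal complements of the two subspaces span $\mathbb R^d$, and the minimum in (1) vanishes for $e$ in either of them. In (b), Fubini gives $\mathbb E|Z_S+x|^{1/2}<\infty$ for some $x$, so both factors have half a moment. Then
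$$\mathbb E\min(|Z_S|,|Z_C|)\le\mathbb E|Z_S|^{1/2}\,\mathbb E|Z_C|^{1/2}<\infty.$$
In (c), $Z_C$ is integrable. ∎

### A.2 Proof of Theorem 2

If (2) holds, then $r\le K(1+w_S(r)w_C(r))$ for some $K$ and all $r\ge0$. Taking $r=\min(|Z_S|,|Z_C|)$ and using monotonicity and independence gives (1). From now on, assume that (2) fails.

**Step 1: Removing the finite group.** We claim that every triple on $\mathbb Z^k\times F$ is the image of a triple on $\mathbb Z^k\times\mathbb Z^{k'}$, for a quotient map $\mathbb Z^{k'}\to F$, $y\mapsto\bar y$.

Regard the dual group $\hat F$ as a finite subgroup of $\mathbb T^{k'}$. Choose an even $g\ge0$ in $\mathcal R(\mathbb Z^{k'})$ such that $\hat g(0)=|F|$ and the translates of $\operatorname{supp}\hat g$ by $\hat F$ are disjoint. A multiple of the square of a real even function with small spectrum will do. Then $g$ sums to $1$ on each fiber of the quotient map.

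Lift a function $f$ to $f(x,\bar y)g(y)$. The lift has Fourier transform
$$|F|^{-1}\sum_{\chi\in\hat F}\hat f(t,\chi)\,\hat g(s-\chi).$$
Lifting therefore preserves vanishing convolutions. It also preserves positivity, mass and symmetry, which proves the claim.

With $k=0$, the triple $(\delta_0,\delta_1,\text{uniform})$ on $\mathbb Z/2$ lifts to a triple on $\mathbb Z$ with $\mu\ne\mu'$.

**Step 2: A complete space.** For a gauge $w$, the metric $w(|x-y|)$ on $\mathbb R$ is complete and induces the usual topology. Let $\mathcal P_w$ be the set of laws with finite $w$-moment, equipped with the Wasserstein-1 distance for this metric. We use three standard facts [14, Thms. 6.18, 6.9, 6.15]:

- $\mathcal P_w$ is complete;
- convergence in $\mathcal P_w$ implies weak convergence;
- the distance between $P$ and $P'$ is at most $\int w(|x|)\,d|P-P'|$.

Let $\mathcal C$ be the set of images of triples on $\mathbb Z^k$, $k\ge1$, under injective homomorphisms $\ell:\mathbb Z^k\to\mathbb R$. Let $\mathcal X$ be its closure in $\mathcal P_{w_S}^2\times\mathcal P_{w_C}$. All points of $\mathcal X$ satisfy $\mu*\nu=\mu'*\nu$. By Step 1, the open subset $\{\mu\ne\mu'\}$ is nonempty.

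**Step 3: Decodability is generic.** Define
$$\operatorname{err}(\mu,\nu)=\inf_{f\in C(\mathbb R)}\iint\min(1,|f(a+b)-b|)\,\mu(da)\nu(db).$$
This is an infimum of continuous functionals, so it is upper semicontinuous. When it vanishes, an almost surely convergent subsequence shows that $b$ is a Borel function of $a+b$, $\mu\otimes\nu$-a.e.

We show that each open set $\{\operatorname{err}(\mu',\nu)<1/n\}$ is dense in $\mathcal X$. Take a point of $\mathcal C$, given by a triple and a map $\ell$. Apply Prop. 2 and then Step 1. Map the result to $\mathbb R$ by
$$\tilde\ell(x,y)=\ell(x)+\langle\tau,y\rangle,$$
where $\tau$ is small and is chosen, by rational independence, so that $\tilde\ell$ is injective.

As $\tau\to0$, the three images converge to the $\ell$-images of the $G$-marginals, by dominated convergence. By (i), each of these is within $\max(1,\|\ell\|)\,\varepsilon$ of the corresponding original law.

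By (ii) and injectivity, a function of the real sum recovers the part $\ell(x)$ of the common summand with probability at least $1-\varepsilon$. Choose a continuous function that agrees with it on a finite set of probability at least $1-\varepsilon$. The remaining part $\langle\tau,y\rangle$ tends to $0$ in probability. So $\operatorname{err}\le3\varepsilon$ for small $\tau$, and density follows. By symmetry, the sets $\{\operatorname{err}(\mu,\nu)<1/n\}$ are dense too.

Finally, consider the condition that $\nu(O)>1-2^{-n}$ for some open set $O$ of Lebesgue measure less than $2^{-n}$. It defines an open subset of $\mathcal X$ that contains $\mathcal C$.

Baire's theorem now gives a point of $\mathcal X$ such that
$$\mu\ne\mu',\qquad \operatorname{err}(\mu,\nu)=\operatorname{err}(\mu',\nu)=0,$$
and $\nu$ is concentrated on a Lebesgue-null Borel set $\mathcal N$.

**Step 4: The model.** Let $f,f'$ be Borel maps that recover the common summand under $\mu\otimes\nu$ and $\mu'\otimes\nu$. Replace $\mu,\mu'$ by the normalized positive and negative parts of $\mu-\mu'$. This preserves the moment conditions, the convolution identity and both decoders. It also makes $\mu$ and $\mu'$ mutually singular.

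Let $A\sim\mu$, $B\sim\nu$ and $Y\sim\mathrm{Bernoulli}(p)$ be independent. By Fubini, we can choose $s\in\mathbb R$ such that $\mathbb P(A+B+s\in\mathcal N)=0$ and $-s$ is an atom of neither $\mu$ nor $\mu'$. Set
$$Z_S=Y(A+s),\qquad Z_C=B,\qquad 
\hat Z_C=\begin{cases}Z&\text{if }Z\in\mathcal N,\\ f'(Z-s)&\text{otherwise,}\end{cases}\qquad \hat Z_S=Z-\hat Z_C .$$
The same formula with $f$ in place of $f'$ recovers $Z_C$, so the model is invertible.

Given $Y=0$, the codes have law $\delta_0\otimes\nu$. Given $Y=1$, we have $Z-s\sim\mu'*\nu$, so the codes have law $(\delta_s*\mu')\otimes\nu$. They are therefore admissible. Given $Y=1$, the laws of $Z_S$ and $\hat Z_S$ are mutually singular, so these variables differ almost surely. For $d>1$, place the example on a coordinate axis. ∎

### A.3 Proof of Proposition 1

Keep the notation of App. A.1, and note that $\mathrm{Law}(Z\mid Y=0)=\nu$. The measure $\sigma*\nu=\mathrm{Law}(Z)-\mu'*\nu$ has norm at most $2\varepsilon$ and is supported in the ball of radius $2$.

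Fix $t$, and put $f(\xi)=\hat\sigma(t+\xi e)$ and $g(\xi)=\hat\nu(t+\xi e)$. Then $|fg|\le2\varepsilon$, $|(fg)'|\le4\varepsilon$, $|f|,|f'|\le2$ and $|g'|\le1$. The identity
$$(fg')^2=(fg')(fg)'-(fg)(f'g')$$
gives $|fg'|^2\le12\varepsilon$. Replacing the joint law of the codes by $\mu'\otimes\nu$ changes $\mathbb E[b'\mathrm e^{\mathrm i\langle t,Z\rangle}]$ by at most $2\varepsilon$. Hence
$$\big|\mathbb E[(b-b')\mathrm e^{\mathrm i\langle t,Z\rangle}]\big|\le|f(0)g'(0)|+2\varepsilon\le6\sqrt\varepsilon .$$
Integrating against $\rho$ gives $|\mathbb E\,b'(b-b')|\le6L\sqrt\varepsilon$. Therefore
$$\mathbb E(b-b')^2=\mathbb Eb^2-\mathbb Eb'^2-2\,\mathbb E\,b'(b-b')\le\varepsilon+12L\sqrt\varepsilon. \qquad∎$$

## Appendix B: The Extension Step

Throughout this appendix, (2) fails and $G=\mathbb Z^k$. An *array* is a family $\alpha=(\alpha_m)$ of functions in $\mathcal R(G)$. Its norm is the sum of the norms of its entries. When an index set is enlarged, arrays and vectors are padded with zeros. For a scalar vector $\kappa$, put $\langle\alpha,\kappa\rangle=\sum_m\kappa_m\alpha_m$.

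We call a pair of finite arrays $(\alpha,\beta)$ *balanced* if every $\hat\beta_m$ is real and $\sum_m\alpha_m*\beta_m=0$. The next three lemmas turn this cancellation between several convolutions into the vanishing of a single one.

### B.1 Localizing the Cancellation

**Lemma 1.** Let $(\alpha,\beta)$ be balanced, with index set $I$, and let $\eta>0$. There are a finite set $I'\supset I$, an array $\alpha'$ on $I'$, and finitely many $\psi_j\in\mathcal R(G)$ and $\kappa_j\in\mathbb Z^{I'}$, such that
$$\|\alpha'-\alpha\|_S<\eta,\qquad\Big\|\sum_j\psi_j\kappa_j-\beta\Big\|_C<\eta,\qquad\psi_j*\langle\alpha',\kappa_j\rangle=0\ \text{ for all }j.$$

*Proof.* **Step 1: Vanishing near the diagonal.** The smooth function $K(t,s)=\sum_m\hat\alpha_m(t)\hat\beta_m(s)$ on $\mathbb T^k\times\mathbb T^k$ vanishes for $s=t$. Telescoping over the coordinates of $s-t$ gives
$$K(t,s)=\sum_{l=1}^k(\mathrm e^{\mathrm i(s_l-t_l)}-1)K_l(t,s)$$
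with smooth $K_l$. Their Fourier coefficients $K_{l,a,b}$ decay rapidly.

Fix a smooth, real, $2\pi$-periodic $g$ with $g(\theta)=\theta$ on $[-1,1]$. For an integer $R\ge1$, the Fourier coefficients of $g_R=\mathrm e^{\mathrm ig/R}-1$ satisfy $|g_{R,n}|=O(R^{-1}(1+|n|)^{-6})$. The function
$$\sum_lg_R\big(R(s_l-t_l)\big)K_l(t,s)=\sum_{l,a,b,n}K_{l,a,b}\,g_{R,n}\,\mathrm e^{\mathrm i\langle a-nRe_l,t\rangle}\,\mathrm e^{\mathrm i\langle b+nRe_l,s\rangle}$$
equals $K(t,s)$ whenever $\operatorname{dist}_\infty(s,t)\le1/R$.

Put $\tau=(w_S(R)/w_C(R))^{1/2}$. For each $(l,a,b,n)$ with $v:=K_{l,a,b}g_{R,n}\ne0$, add two indices to the arrays. The first has
$$\hat\alpha_m(t)=-\tau^{-1}v|v|^{-1/2}\mathrm e^{\mathrm i\langle a-nRe_l,t\rangle},\qquad\hat\beta_m(s)=\tau|v|^{1/2}\cos\langle b+nRe_l,s\rangle .$$
For the second, multiply $\hat\alpha_m$ by $\mathrm i$ and replace the cosine by a sine.

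Every gauge satisfies $1+w(|a|+|n|R)=O((1+|a|+|n|)w(R))$. So the new entries of $\alpha$ have total $S$-norm, and those of $\beta$ have total $C$-norm, at most
$$O\Big(\sqrt{w_S(R)w_C(R)/R}\Big).$$
Since (2) fails, and $w(\lceil R\rceil)\le2w(R)$ for $R\ge1$, we can fix an integer $R$ that makes both less than $\eta/4$. This is the only place where the failure of (2) is used.

We now have arrays, still denoted $\alpha,\beta$, on a countable set $J\supset I$. All the $\hat\beta_m$ are real, and
$$\sum_{m\in J}\hat\alpha_m(t)\hat\beta_m(s)=0\quad\text{if }\operatorname{dist}_\infty(s,t)\le1/R. \tag{7}$$

**Step 2: Finitely many vectors.** Choose finitely many $\rho_p\in\mathcal R(G)$ with $\sum_p\hat\rho_p^{\,2}=1$, such that each $\hat\rho_p$ has support inside an open set $O_p$ of diameter at most $1/R$. Define the closed real subspace
$$V_p=\Big\{\kappa\in\ell^1(J;\mathbb R):\ \sum_m\kappa_m\hat\alpha_m=0\text{ on }O_p\Big\}.$$
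By (7), $\hat\beta(s)\in V_p$ for $s\in O_p$. By Fourier inversion, the real and imaginary parts of each vector $(\rho_p*\beta)(b)$ lie in $V_p$.

The series
$$\beta=\sum_p\sum_{b\in G}\rho_p(\cdot-b)\,(\rho_p*\beta)(b)$$
converges absolutely in $\|\cdot\|_C$. Truncating it, we approximate $\beta$ within $\eta/4$ by a finite sum $\sum_j\psi_j\kappa_j^0$, where $\kappa^0_j\in V_{p(j)}$ and $\operatorname{supp}\hat\psi_j\subset O_{p(j)}$.

Choose $\theta_j\in\mathcal R(G)$ whose transform is supported in $O_{p(j)}$ and equals $1$ on $\operatorname{supp}\hat\psi_j$. Then $\theta_j*\psi_j=\psi_j$ and $\theta_j*\langle\alpha,\kappa_j^0\rangle=0$.

**Step 3: Integer vectors.** Fix a rational $h>0$ with $h\sum_j\|\psi_j\|_C<\eta/4$. Choose a large finite set $J_0$ with $I\subset J_0\subset J$, and vectors $\kappa_j^1\in\mathbb Q^{J_0}$ close to $\kappa_j^0$ in $\ell^1$. Put $r_j=\theta_j*\langle\alpha,\kappa_j^1\rangle$. We can make each of
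$$\sum_{m\notin J_0}\|\alpha_m\|_S,\qquad\sum_j\|\psi_j\|_C\,\|\kappa_j^1-\kappa_j^0\|,\qquad h^{-1}\sum_j\|r_j\|_S$$
less than $\eta/4$.

Let $I'$ consist of $J_0$ and one new index for each $j$. Let $\alpha'$ equal $\alpha$ on $J_0$ and $-r_j/h$ at the new index $j$. Put $\kappa_j=\kappa_j^1+he_j$. Then
$$\psi_j*\langle\alpha',\kappa_j\rangle=\psi_j*\big(\langle\alpha,\kappa_j^1\rangle-r_j\big)=0,$$
and both norm bounds hold. Finally, clear the denominators of each $\kappa_j$ by rescaling $\psi_j$. ∎

### B.2 Reducing to Binary Product Tensors

An *alphabet* is a finite set $N$ with weights $\lambda_m\in\{1,2,4,\dots\}$. Its *cube* is $\Omega=\prod_{m\in N}\{0,\lambda_m\}\subset\mathbb R^N$. A *cube tensor* of order $r$ is a product $\kappa^1\otimes\dots\otimes\kappa^r$ with all $\kappa^i\in\Omega$.

A pair of arrays $(\alpha,\beta)$ on $N^r$ is *split* if $\beta$ is a finite sum $\sum_j\psi_j\xi_j$, with $\psi_j\in\mathcal R(G)$ and cube tensors $\xi_j$, such that
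$$\psi_j*\langle\alpha,\xi_j\rangle=0\quad\text{for all }j.$$
A split pair remains split when the alphabet is enlarged.

**Lemma 2.** Let $(\alpha,\beta)$ be balanced on $M^r$, with $M$ finite and $r\ge1$, and let $\eta>0$. There are an alphabet $N\supset M$, with weight $1$ on $M$, and a split pair $(\alpha'',\beta'')$ on $N^r$, such that $\|\alpha''-\alpha\|_S<\eta$ and $\|\beta''-\beta\|_C<\eta$.

*Proof.* Apply Lemma 1 with $I=M^r$. Adjoin each new index $\iota$ to $M$ as a letter, and identify that index with $(\iota,\dots,\iota)$. After padding, we may assume $I'=(M')^r$ for some $M'\supset M$.

Let the integer $L\ge1$ bound all $|\kappa_{j,m}|$. Form $N$ from $M'$ by adding a letter $\circ$ and letters $(m,l,\pm)$, for $m\in I'$ and $1\le l\le L$. Give weight $1$ to $M'\cup\{\circ\}$, and give the other letters weight $\Lambda$, a large power of two. Write $g^\pm_{m,l}=\Lambda e_{(m,l,\pm)}\in\Omega$, and write $e_m=e_{m_1}\otimes\dots\otimes e_{m_r}$ for $m\in I'$.

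Define a linear map $\pi:(\mathbb R^N)^{\otimes r}\to\mathbb R^{I'}$ by $\pi(e_m)=e_m$ and
$$\pi(e_{x_1}\otimes\dots\otimes e_{x_{r-1}}\otimes g^\pm_{m,l})=\pm(-1)^{\#\{i:\,x_i=\circ\}}e_m\qquad(x_i\in M'\cup\{\circ\}),$$
with $\pi=0$ on the other basis tensors. Define $\alpha''$ by $\langle\alpha'',\xi\rangle=\langle\alpha',\pi\xi\rangle$, and put $\beta''=\sum_j\psi_j\kappa_j$. Since $\|\alpha''-\alpha'\|_S=O(1/\Lambda)$, the norm bounds hold for large $\Lambda$.

To see that the pair is split, it suffices to write each $\kappa=\kappa_j$ as a linear combination of cube tensors whose images under $\pi$ are multiples of $\kappa$. Work modulo the span of the cube tensors in $\ker\pi$.

Suppose that two cube tensors differ in just one factor, have disjoint supports in that factor, and have opposite images under $\pi$. Then their sum is a cube tensor in $\ker\pi$. Applied to the last factor, this rule gives
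$$e_m\equiv-\,e_{m_1}\otimes\dots\otimes e_{m_{r-1}}\otimes g^-_{m,l}\equiv e_{m_1}\otimes\dots\otimes e_{m_{r-1}}\otimes g^+_{m,l}.$$
Applied to the other factors one at a time, it gives $\pm e_m\equiv(-1)^{r-1}e_\circ^{\otimes(r-1)}\otimes g^\pm_{m,l}$. Hence
$$\kappa\equiv(-1)^{r-1}\,e_\circ^{\otimes(r-1)}\otimes\sum_{m}\sum_{l=1}^{|\kappa_m|}g^{\operatorname{sgn}\kappa_m}_{m,l}.$$
Up to sign, the right side is a cube tensor, and its image under $\pi$ is $\kappa$. ∎

### B.3 Realization on a Finite Group

**Lemma 3.** Fix an alphabet $N$. For all small $c\in\{2^{-1},2^{-2},\dots\}$, there are a finite group $\Gamma=(\mathbb Z/2)^{q}$ and real functions $T$, $U_m,D_m$ ($m\in N$) and $E_\kappa,\Delta_\kappa$ ($\kappa\in\Omega$) on $\Gamma$, such that $0<\|U_m\|\le2$, $\|D_m\|=\|T\|=1$, and
$$U_m*D_l=\mathbf 1\{m=l\}\,T+O(c),\qquad\Delta_\kappa=\sum_m\kappa_mD_m+O(c),\qquad U_m*\Delta_\kappa=\kappa_mE_\kappa .$$
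The errors are in $\ell^1$, with constants that depend only on the alphabet.

*Proof.* Write $h_m=c\lambda_m/2=2^{-q_m}$. On $\Gamma_m=\mathbb F_2^{q_m}\times\mathbb F_2^{q_m}$, consider the normalized bent function $u_m(x,y)=h_m^2(-1)^{x\cdot y}$. It has norm $1$ and Fourier transform $\pm h_m$, so $u_m*u_m=h_m^2\delta_0$.

Extend each $u_m$ by zero to $\Gamma=\prod_m\Gamma_m$. Writing convolution as multiplication, with unit $\delta_0$, define
$$T=\prod_mu_m,\qquad D_m=\prod_{l\ne m}u_l,\qquad U_m=u_m+h_m,$$
$$E_\kappa=\prod_m(u_m-h_m+c\kappa_m),\qquad\Delta_\kappa=\frac{E_\kappa-E_0}{c}.$$
Any product of distinct $u_m$ has norm $1$. The two approximate identities follow by expanding the products.

Moreover, $U_m(u_m-h_m)=0$ and $U_m(u_m+h_m)=c\lambda_m(u_m+h_m)$. Hence $U_mE_\kappa=c\kappa_mE_\kappa$ for all $\kappa\in\Omega$, which gives the exact identity. ∎

For arrays on $N^r$, define the following functions on $G\times\Gamma^r$:
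$$\alpha[U]=\sum_m\alpha_m\otimes U_{m_1}\otimes\dots\otimes U_{m_r},\qquad\beta[D]=\sum_m\beta_m\otimes D_{m_1}\otimes\dots\otimes D_{m_r}.$$
They satisfy $\|\alpha[U]\|_S\le2^r\|\alpha\|_S$ and $\|\beta[D]\|_C\le\|\beta\|_C$.

For a split pair with $\xi_j=\bigotimes_i\kappa_j^i$, also put $\beta[\Delta]=\sum_j\psi_j\otimes\bigotimes_i\Delta_{\kappa_j^i}$. Lemma 3 gives
$$\alpha[U]*\beta[\Delta]=\sum_j\big(\psi_j*\langle\alpha,\xi_j\rangle\big)\otimes\bigotimes_iE_{\kappa^i_j}=0,\qquad\|\beta[\Delta]-\beta[D]\|_C=O(c). \tag{8}$$

### B.4 Proof of Proposition 2

We may assume $\varepsilon<1/4$. We prove the statement with $4\varepsilon$ in place of $\varepsilon$. The parameters below are chosen in the order $M,\theta,n,\eta,N,c$.

**Step 1: A message with the same law on both sides.** Choose a finite symmetric $M\subset G$ with $\nu(M)\ge1-\varepsilon$. Let
$$p(z)=\sum_{b\in M}\mu(z-b)\nu(b),\qquad p'(z)=\sum_{b\in M}\mu'(z-b)\nu(b),\qquad p_*=\min(p,p').$$
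Since $p_*\ge p+p'-\mu*\nu$, the total mass of $p_*$ is at least $1-2\varepsilon$.

For $b,o\in M$ and $z=a+b$, with the convention $0/0=0$, define
$$K(o\mid a,b)=\frac{p_*(z)\,\mu'(z-o)\nu(o)}{p(z)p'(z)},\qquad K'(o\mid a,b)=\mathbf 1\{o=b\}\frac{p_*(z)}{p'(z)} .$$
Each has mass at most $1$ in $o$. Assign the remaining mass to an extra symbol $\dagger$.

Draw $A\sim\mu$, and then a random table $\Phi:M\to M\cup\{\dagger\}$ with entries $\Phi(b)\sim K(\cdot\mid A,b)$. Draw $(A',\Phi')$ in the same way from $\mu'$ and $K'$. Extend both tables by $\dagger$ outside $M$, and let $B\sim\nu$ be independent of everything else.

For $o\in M$, both $(A+B,\Phi(B))$ and $(A'+B,\Phi'(B))$ take the value $(z,o)$ with probability $p_*(z)\mu'(z-o)\nu(o)/p'(z)$. Their first marginals also agree. Hence
$$(A+B,\Phi(B))\overset{\rm Law}=(A'+B,\Phi'(B)),\qquad\mathbb P(\Phi'(B)=B)\ge1-2\varepsilon. \tag{9}$$

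**Step 2: Encoding the message additively.** Choose a basis $(y_b)_{b\in M}$ of $\mathbb C^M$ with $y_{-b}=\overline{y_b}$. For example, use $e_b\pm\mathrm ie_{-b}$ for each pair $\{b,-b\}$ with $b\neq 0$, and $e_0$ if $0\in M$. Put $y_b=0$ for $b\notin M$.

Using the dual basis and rescaling, we obtain a number $\theta>0$ and vectors $x_{\varphi,o}\in\mathbb C^M$, one for each table $\varphi$ and each $o\in M$, such that
$$\sum_{m\in M}x_{\varphi,o,m}\,y_{b,m}=\theta\,\mathbf 1\{\varphi(b)=o\},\qquad|x_{\varphi,o,m}|,\,|y_{b,m}|\le\frac1{4|M|}. \tag{10}$$
Fix an integer $n\ge16|M|/(\varepsilon\theta^2)$. Let $\mathcal I=M\times\{1,\dots,n\}$, and write $o(i)$ for the first component of $i\in\mathcal I$.

Take the functions of Lemma 3 for an alphabet $N\supset M$, which will be fixed in Step 3. Let $p_0$ and $q_0$ be the probability mass functions on $\Gamma$ proportional to $\sum_{m\in M}|U_m|$ and $\sum_{m\in M}|D_m|$. With $\omega=\mathrm e^{2\pi\mathrm i/3}$, define on $\Gamma\times\mathbb Z/3$
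$$P_{\varphi,o}(\gamma,\zeta)=\tfrac13\Big(p_0(\gamma)+2\operatorname{Re}\Big[\omega^\zeta\sum_{m\in M}x_{\varphi,o,m}U_m(\gamma)\Big]\Big),$$
$$Q_b(\gamma,\zeta)=\tfrac13\Big(q_0(\gamma)+2\operatorname{Re}\Big[\omega^\zeta\sum_{m\in M}y_{b,m}D_m(\gamma)\Big]\Big).$$
By (10), these are probability mass functions. Set $F=(\Gamma\times\mathbb Z/3)^{\mathcal I}$ and
$$\mu^0=\mathbb E\Big[\delta_A\otimes\bigotimes_{i\in\mathcal I}P_{\Phi,o(i)}\Big],\quad\mu'^0=\mathbb E\Big[\delta_{A'}\otimes\bigotimes_{i\in\mathcal I}P_{\Phi',o(i)}\Big],\quad\nu^0=\mathbb E\Big[\delta_B\otimes\bigotimes_{i\in\mathcal I}Q_B\Big].$$
Their $G$-marginals are $\mu,\mu',\nu$. The law $\nu^0$ is symmetric, because $Q_{-b}(-\gamma,-\zeta)=Q_b(\gamma,\zeta)$.

Consider the sum under $\mu'^0\otimes\nu^0$. Given $(A',\Phi',B)$, its coordinates $i\in\mathcal I$ are independent, with laws $P_{\Phi',o(i)}*Q_B$. By Lemma 3 and (10),
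$$P_{\varphi,o}*Q_b=\tfrac13\Big(p_0*q_0+2\theta\,\mathbf 1\{\varphi(b)=o\}\,T\cos\tfrac{2\pi\zeta}3\Big)+O(c),$$
uniformly in $\varphi,o,b$. The statistic $\operatorname{sgn}T(\gamma)\cos(2\pi\zeta/3)\in[-1,1]$ therefore has mean $\theta\mathbf 1\{\varphi(b)=o\}+O(c)$.

For each $o$, average the $n$ copies of this statistic and compare the result with $\theta/2$. Once the $O(c)$ term is below $\theta/4$, Chebyshev's inequality shows that these tests recover $\Phi'(B)$ except with probability $16|M|/(n\theta^2)\le\varepsilon$. By (9), they recover $B$ with probability at least $1-3\varepsilon$.

**Step 3: Restoring the exact identity.** For $s\in(\mathbb Z/3)^{\mathcal I}$, let $\chi_s(\zeta)=3^{-|\mathcal I|}\omega^{s\cdot\zeta}$. These are orthogonal convolution idempotents of norm $1$. Every function $f$ on $G\times F$ decomposes as $\sum_sf_s\otimes\chi_s$. Convolution acts on each component separately, and $f$ is real exactly when $f_{-s}=\overline{f_s}$ for all $s$.

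Let $\sigma^0=\mu^0-\mu'^0$. The components
$$\sigma^0_0=(\mu-\mu')\otimes p_0^{\otimes\mathcal I},\qquad \nu^0_0=\nu\otimes q_0^{\otimes\mathcal I}$$
already have zero convolution.

Now let $s\ne0$ have $r$ nonzero entries. Write $v^{(1)}=v$ and $v^{(-1)}=\bar v$. Up to the order of the coordinates,
$$\sigma_s^0=\alpha^s[U]\otimes p_0^{\otimes(|\mathcal I|-r)},\qquad\nu_s^0=\beta^s[D]\otimes q_0^{\otimes(|\mathcal I|-r)}, \tag{11}$$
where $\alpha^s$ and $\beta^s$ are the following arrays on $M^r$:
$$\alpha^s=\mathbb E\Big[\delta_A\bigotimes_{i:\,s_i\ne0}x^{(s_i)}_{\Phi,o(i)}\Big]-\mathbb E\Big[\delta_{A'}\bigotimes_{i:\,s_i\ne0}x^{(s_i)}_{\Phi',o(i)}\Big],\qquad\beta^s=\mathbb E\Big[\delta_B\bigotimes_{i:\,s_i\ne0}y_B^{(s_i)}\Big].$$
These arrays depend on neither $N$ nor $c$.

The pair $(\alpha^s,\beta^s)$ is balanced. Indeed, $\hat\beta^s$ is real because $\nu$ is symmetric and $y_{-b}=\overline{y_b}$. Moreover, (10) and (9) give
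$$\sum_m\alpha^s_m*\beta^s_m=\theta^r\,\mathbb E\Big[\delta_{A+B}\prod_{i:\,s_i\ne0}\mathbf 1\{\Phi(B)=o(i)\}-\delta_{A'+B}\prod_{i:\,s_i\ne0}\mathbf 1\{\Phi'(B)=o(i)\}\Big]=0 .$$

For one $s$ in each pair $\{s,-s\}$ with $s\neq0$, apply Lemma 2 with tolerance $\eta$ to get a split pair $(\alpha'',\beta'')$. Let $N$ be the union of the resulting alphabets, taken disjoint outside $M$. In (11), replace $\alpha^s[U]$ by $\alpha''[U]$ and $\beta^s[D]$ by $\beta''[\Delta]$. Use the complex conjugates in component $-s$, and leave component $0$ unchanged.

By (8), this defines real functions $\sigma^1,\nu^1\in\mathcal R(G\times F)$ with
$$\sigma^1*\nu^1=0,\qquad\|\sigma^1-\sigma^0\|_S\le6^{|\mathcal I|}\eta,\qquad\|\nu^1-\nu^0\|_C\le3^{|\mathcal I|}\eta+O(c). \tag{12}$$
Reflecting a real function conjugates its Fourier transform, and so preserves its zeros. We may therefore symmetrize $\nu^1$ without affecting (12).

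**Step 4: Restoring positivity.** The function $H_S=\sigma^1-\sigma^0$ has vanishing component $0$, so its total mass is zero. Put
$$\mu^2=\mu^0+(H_S)_+,\qquad\mu'^2=\mu'^0+(H_S)_- .$$
These functions are nonnegative and have equal mass, and their difference is $\sigma^1$.

Next, let $H_C(b,\gamma,\zeta)=\sum_{\zeta'}|\nu^1-\nu^0|(b,\gamma,\zeta')$. This function is symmetric, does not depend on $\zeta$, and dominates $|\nu^1-\nu^0|$. Fix $b_0$ with $\nu(b_0)>0$. Convolving in the $G$ variable only, put
$$H=\nu(b_0)^{-1}\,\nu(\cdot+b_0)*H_C\ \ge\ H_C .$$
Only component $0$ of $H$ is nonzero. Since $\sigma^1_0=(\mu-\mu')\otimes p_0^{\otimes\mathcal I}$ and $(\mu-\mu')*\nu=0$, we have $\sigma^1*H=0$. Symmetrizing $H$ preserves this identity and the bound $H\ge H_C$. Then $\nu^2=\nu^1+H$ is nonnegative and symmetric, and
$$\mu^2*\nu^2=\mu'^2*\nu^2 .$$

The norm $\|H\|_C$ is at most a constant times $\|\nu^1-\nu^0\|_C$, and this constant does not depend on $\eta$, $N$ or $c$. Normalize $\mu^2,\mu'^2,\nu^2$ to obtain a triple. By (12), taking first $\eta$ and then $c$ small makes it arbitrarily close to $(\mu^0,\mu'^0,\nu^0)$ in the weighted norms, and hence in $\ell^1$. This gives (i). The decoder of Step 2 then fails with probability at most $4\varepsilon$, which gives (ii). ∎
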